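# Calibrating Tests Based on Any Symmetric Norm in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of a multivariate null hypothesis are often built from a norm of a vector of standardized estimators and calibrated against the same norm of a normal vector. In high dimensions this calibration has been justified for particular norms, while the available results for general norms require many more observations than parameters. We prove a normal approximation for every norm that is invariant under permutations and sign changes. The correlation matrix is arbitrary, and the only tail condition is on individual coordinates. With $n$ observations and $d$ parameters, the error is a shift of order $n^{-1/2}$ times a power of $\log(nd)$. A matching lower bound holds for each norm and each correlation matrix, so the sample size needed for normal calibration is determined up to logarithmic factors. For norms of the $k$ largest coordinates, $k$ times a power of $\log d$ observations suffice. The same guarantees hold for the multiplier bootstrap and for a test that selects its norm from the data.

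## 1 Introduction

An investigator who has measured many covariates will often begin by asking whether any of them is associated with an outcome. A general way to answer is to estimate one association per covariate and reject when a norm of the vector of estimates is large. No norm is best against all alternatives. This led [Zhang and Laber], [Xu et al.] and [Kock and Preinerstorfer, a] to combine several norms. [Elder et al.] made norm selection available for any asymptotically linear estimator. Their guarantees are for a fixed number of parameters, and they note that type one error is a concern when covariates outnumber observations.

High-dimensional calibration has since been studied mostly one norm at a time. For the maximum norm, [Chernozhukov et al., a,b] showed that $n$ need only exceed a power of $\log d$, and [Lopes and Masini] obtain nearly root-$n$ rates under general covariance. For the Euclidean norm with identity covariance, the sharp condition is $d=o(n)$ [Fang and Koike]. [Giessing and Fan] study $\ell_p$ norms, and [Zhou et al.] treat norms of the $k$ largest coordinates when $k$ is a small power of $n$. Results covering many norms at once use approximations over all convex sets [Bentkus, Fang and Koike], which typically require $d^{5/2}=o(n)$. This is the source of the restriction $d=o(n^{2/5})$ in [Kock and Preinerstorfer, b].

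In this article we treat all symmetric norms and all correlation matrices together. Up to logarithmic factors, normal calibration of a given norm is uniformly valid exactly when the norm of the limiting normal vector fluctuates on a scale larger than $n^{-1/2}$. For the full class of symmetric norms this replaces $d^{5/2}$ by $d$. For norms of the $k$ largest coordinates it gives a condition linear in $k$, and $d$ may grow exponentially in a power of $n$.

Section 2 gives the setting and examples. Section 3 describes the test. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendix.

## 2 Working Examples

Let $\psi_1,\ldots,\psi_d$ be measures of association, and consider
$$H_0:\psi_1=\cdots=\psi_d=0.$$
Let $\hat{\boldsymbol t}\in\mathbb R^d$ be the vector of estimates, each divided by its standard error. For asymptotically linear estimators, under $H_0$ this vector is close to
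$$S=n^{-1/2}\sum_{l=1}^nX_l,$$
where $X_l$ contains the standardized influence functions evaluated at observation $l$. Write $\Sigma=(\rho_{ij})$ for the correlation matrix of $X_1$, and let $Z\sim N(0,\Sigma)$.

A norm is *symmetric* if it is unchanged by permuting coordinates or changing their signs. We always scale it so that $\|(1,\ldots,1)\|=1$. Then
$$d^{-1}\textstyle\sum_i|x_i|\le\|x\|\le\|x\|_\infty .$$
Let $x_{(1)}\ge\cdots\ge x_{(d)}$ be the ordered absolute values of the coordinates of $x$.

### 2.1 The $\ell_p$ Norms

The norms $(d^{-1}\sum_i|x_i|^p)^{1/p}$, $1\le p\le\infty$, are symmetric. The exponent may depend on $n$ and $d$.

### 2.2 Sum of Squares Norms

The norms $(k^{-1}\sum_{j\le k}x_{(j)}^2)^{1/2}$ of [Zhang and Laber] and [Elder et al.] are symmetric. They depend only on the $k$ largest coordinates and are not differentiable when $k<d$.

### 2.3 Combined Norms

Orlicz norms and sorted $\ell_1$ norms are symmetric, as is a weighted maximum of any family of symmetric norms. Thus any test that compares several symmetric norms with fixed critical values is covered, however many norms it uses.

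## 3 Testing Procedure

### 3.1 Obtaining the null distribution

Let $e_1,\ldots,e_n$ be independent random signs or standard normal variables, independent of the data. With $\hat X_l$ an estimate of $X_l$, put
$$\hat{\boldsymbol t}^*=n^{-1/2}\sum_le_l\hat X_l,\qquad S^*=n^{-1/2}\sum_le_lX_l .$$
Normal multipliers amount to sampling from a normal distribution with estimated covariance.

### 3.2 Adaptive selection of a norm

For symmetric norms $\|\cdot\|_{[1]},\ldots,\|\cdot\|_{[J]}$, define
$$\hat H_j(t)=\Pr(\|\hat{\boldsymbol t}^*\|_{[j]}\le t\mid\text{data}),\qquad \hat\Gamma(x)=\min_j\{1-\hat H_j(\|x\|_{[j]})\}.$$
The test is
$$\text{reject }H_0\text{ if }\ \hat p=\Pr\{\hat\Gamma(\hat{\boldsymbol t}^*)\le\hat\Gamma(\hat{\boldsymbol t})\mid\text{data}\}\le\alpha .$$
This is the procedure of [Elder et al.] with the p-value as performance metric.

## 4 Theoretical Results

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. Consider the following conditions.

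1. $X_1,\ldots,X_n$ are independent and identically distributed, with mean zero, unit variances and correlation matrix $\Sigma$, which may be singular.
2. For some $B\ge2$, $E\exp(|X_{1i}|/B)\le2$ for every $i$.

### 4.1 Normal approximation

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume conditions 1 and 2, let $0<\varepsilon<1/2$, and put*
$$\delta_n=\frac{\{B\log(3nd)/\varepsilon\}^C}{\sqrt n}.$$
*Then $S$ and $Z$ can be defined on one probability space so that, for every symmetric norm and every $t$,*
$$\Pr(\|Z\|\le t,\ \|S\|>t+\delta_n)+\Pr(\|S\|\le t,\ \|Z\|>t+\delta_n)\le\varepsilon .$$

Symmetry cannot be dropped. Let $X_1$ be a random row of a Hadamard matrix $H$, with a random sign, and take the norm $d^{-3/2}\sum_i|(Hx)_i|$, which is at most $\|x\|_\infty$. At $Z$ it concentrates near $\sqrt{2/\pi}$, while at $S$ it is at most $\sqrt{n/d}$.

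### 4.2 Required sample size

For a given norm and a given $\Sigma$, define
$$Q(\delta)=\sup_t\Pr(t\le\|Z\|\le t+\delta).$$
Let $\Delta_n$ be the supremum of $|\Pr(\|S\|\le t)-\Pr(\|Z\|\le t)|$ over $t$ and over all distributions satisfying conditions 1 and 2 with the given $\Sigma$ and $B$.

**Theorem 2.** *For every symmetric norm, every correlation matrix and every $0<\varepsilon<1/2$,*
$$\tfrac12Q(\varepsilon^2/\sqrt n)-C\varepsilon\ \le\ \Delta_n\ \le\ Q(\delta_n)+\varepsilon .$$

Let the norm, $\Sigma$ and $d$ vary with $n$, keeping $B$ fixed. Then $\Delta_n\to0$ if $Q\{\log^C(3nd)/\sqrt n\}\to0$. Conversely, $\Delta_n\to0$ requires $Q(\delta)\to0$ for every sequence $\delta=o(n^{-1/2})$.

**Theorem 3.** *If a symmetric norm depends only on $x_{(1)},\ldots,x_{(k)}$, then for every correlation matrix*
$$\Delta_n\le CB\log(3nd)\,(k/n)^c .$$
*In particular, this holds with $k=d$ for every symmetric norm.*

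The requirement that $n$ be large compared with $k$ is sharp. For $\Sigma=I$ the sum of squares norm has variance at most $1/k$, so $Q(4/\sqrt k)\ge3/4$. By Theorem 2, $\Delta_n$ stays away from zero when $k/n\to\infty$.

### 4.3 Type one error control

For the test of Section 3 we add one condition.

3. For some $r\ge0$, $\Pr(\|\hat{\boldsymbol t}-S\|_\infty>r)\le\varepsilon$ and $\Pr(\|\hat{\boldsymbol t}^*-S^*\|_\infty>r)\le\varepsilon$.

For studentized sample means, truncation and Hoeffding's inequality give this with $r$ of the same form as $\delta_n$.

**Theorem 4.** *Assume conditions 1–3. Let $Q_j$ be the function $Q$ for the $j$th norm, and put $\Delta=\varepsilon+\max_jQ_j(\delta_n+r)$. Then*
$$E\sup_t|\hat H_j(t)-\Pr(\|\hat{\boldsymbol t}\|_{[j]}\le t)|\le C\Delta^{1/3},\qquad \sup_{0<\alpha<1}|\Pr(\hat p\le\alpha)-\alpha|\le CJ\Delta^{1/6}.$$

Suppose that $B$ and $J$ are bounded, that each norm depends on at most the $k$ largest coordinates, and that condition 3 holds with $r\le\delta_n$ and $\varepsilon=1/\log(3nd)$. By Lemma 9, the size of the adaptive test then tends to $\alpha$ whenever $k\log^C(3nd)=o(n)$.

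## 5 Discussion

The validity of normal calibration for a symmetric norm can be read from the spread of a single scalar, $\|Z\|$. No smoothness of the norm, eigenvalue condition, or operator-norm consistency of a covariance estimator is needed.

The results have limits. The powers of $\log(nd)$ and $\varepsilon$ have not been optimized, and for the maximum norm specialized bounds give faster rates. The proof uses the centering of $Z$, so it concerns level rather than power. Theorem 4 does not cover the acceptance rate and multiplicative metrics of [Elder et al.], which are generally not permutation invariant.

## 6 Appendix

A symmetric norm is determined by the sums $\sum_i(|x_i|-t)_+$, $t\ge0$. Proposition 5 couples these sums for $S$ and $Z$. Proposition 6 shows that those of $Z$ typically lie well above a deterministic floor that $Z$ reaches with appreciable probability. Ehrhard's inequality then turns the distance to the floor into room inside any norm ball, and this room absorbs the coupling error.

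Several ideas have precedents. Normalizing a replacement argument by the size of derivatives follows [Kane] and [Kelley and Meka]. Random subsets were used for order statistics by [Kozbur]. Ehrhard's inequality was used for lower tails by [Paouris and Valettas]. [Jin et al.] apply Royen's inequality to type one error in a different way.

### 6.1 Notation and cited results

We use four published inequalities.

- **[Royen].** If $K,K'$ are closed, convex and centrally symmetric, then $\Pr(Z\in K\cap K')\ge\Pr(Z\in K)\Pr(Z\in K')$.
- **[Ehrhard].** If $K,K'$ are convex with positive probability and $0<\lambda<1$, then
$$\Phi^{-1}\Pr\{Z\in(1-\lambda)K+\lambda K'\}\ge(1-\lambda)\Phi^{-1}\Pr(Z\in K)+\lambda\Phi^{-1}\Pr(Z\in K').$$
- **[Nazarov]**, in the form given by [Chernozhukov et al., b]. For nonempty $I$, $\Pr(t<\max_{i\in I}|Z_i|\le t+h)\le Ch\sqrt{\log2d}$.
- **[Brascamp and Lieb].** A standard normal vector conditioned on a convex set satisfies $\operatorname{Var}f\le E|\nabla f|^2$.

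Write $Z_i=\langle a_i,g\rangle$, with $g$ standard normal and $a_i$ unit vectors. Define
$$T_k(x)=\sum_{j\le k}x_{(j)},\qquad F_t(x)=\sum_i(|x_i|-t)_+,$$
$$N^\pi_t(x)=\sum_{i:|x_i|>t}\pi_i,\qquad M_t(x)^2=\sum_{i,j:\,|x_i|,|x_j|>t}\rho_{ij}^2 ,$$
where $\pi$ is a vector of positive integer weights. Write $N_t$ when all weights are one. The function
$$G_{k,x}(u)=ku+F_u(x)-T_k(x)$$
is convex and nonnegative, vanishes at $x_{(k)}$, and has right derivative $k-N_u(x)$.

Put $R=C_1\log(3nd)$, $\Xi=BR/\varepsilon$ and $\eta=(nd)^{-10}$. A number is *polynomially small* if it lies in $[\Xi^{-C},1)$, and *negligible* if it is $O\{(nd)^{-50}\}$. We fix $C_1$ large enough that the multiples of $e^{-R/2}$ by powers of $nd$ arising below are negligible.

It suffices to prove Theorem 1 with shift $\Xi^C/\sqrt n$ and error $CR\varepsilon$, and then rescale $\varepsilon$. The proof uses only the weaker tail bound $E\exp(|X_{1i}/(CB)|^{1/2})\le2$. We make two reductions.

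First, we may assume $n\ge\Xi^{C_0}$, where $C_0$ is chosen after all the exponents in the argument below. Otherwise $\|S\|_\infty\le\sqrt n\max_{l,i}|X_{li}|$ and Markov's inequality show that both norms are at most $\Xi^C/\sqrt n$ with probability $1-\varepsilon$.

Second, we may assume $\|X_l\|_\infty\le B$. Indeed, set $X_l$ to zero when $\|X_l\|_\infty>CBR^2$, then center and standardize. The correlation matrix changes negligibly, and $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$. So both $S$ and $Z$ change by at most $1/n$ in every coordinate, outside an event of negligible probability. Replacing $B$ by $CBR^2$ only changes exponents.

By Bernstein's inequality, $\|S\|_\infty\le R$ and $\|Z\|_\infty\le R$ now hold outside an event of negligible probability.

### 6.2 Coupling the sums $F_t$

Given $h_1$, put $\kappa=h_1/R$. Call $i$ and $j$ *neighbors* if $1-|\rho_{ij}|\le\kappa^2/2$. Let $\deg_i$ count the neighbors of $i$, including $i$, and put $W_t=(N_t^{\deg})^{1/2}$. Outside an event of negligible probability, $\big||Z_i|-|Z_j|\big|\le h_1$ for all neighbors, and hence
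$$W_t(Z)\le2M_{t-h_1}(Z)\quad\text{for all }t. \tag{1}$$

**Proposition 5.** *Let $h_1,\tau_1$ be polynomially small. There is a polynomially small $h_2$ with the following property. For every polynomially small $\tau_2$, there are $\delta_0=\Xi^C/\sqrt n$ and a coupling such that, with probability at least $1-C\varepsilon$, for all $t\ge0$,*
$$|F_t(S)-F_t(Z)|\le\tau_2M_{t+h_2}(Z)+\tau_1W_{t-h_1}(Z)+\delta_0\{N_{t-h_1}(Z)+1\}. \tag{2}$$

*Proof.* Only $t\le R$ needs attention.

**Step 1: extrapolation from above $t$.** Put $h'=h_1/3$ and $m=\lceil R\rceil$. Let $w\le h'/4$ be polynomially small, to be fixed below, and put $h_2=w/(3m^2)$. Let $p_0,\ldots,p_m$ be the orthonormal polynomials for the weight $v^4(1-v)^4$ on $[0,1]$. By the Markov and Chebyshev inequalities for polynomials, $p_j$ and $p_j'$ are bounded by $R^C$ on $[-m^{-2},1]$.

Divide $[0,R]$ into cells $[ih_2,(i+1)h_2)$. For $t$ in such a cell, put $u=(i+3)h_2$ and
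$$f_{u,j}(y)=\int_0^1(y-u-wv)_+\,p_j(v)v^4(1-v)^4\,dv,$$
$$r_t(y)=(y-t)_+-\sum_jp_j\Big(\frac{t-u}w\Big)f_{u,j}(y).$$
With $\Psi_{u,j}(x)=\sum_if_{u,j}(|x_i|)$,
$$F_t(x)=\sum_jp_j\Big(\frac{t-u}w\Big)\Psi_{u,j}(x)+\sum_{i,\pm}r_t(\pm x_i). \tag{3}$$

By the reproducing property of the $p_j$, the measure $r_t''$ annihilates polynomials of degree at most $m$. Hence $r_t$ and $\partial_tr_t$ are supported in $[t,t+2w]$ and annihilate polynomials of degree at most $m-2$. Also $r_t$ is $R^C$-Lipschitz, $|r_t|\le R^Cw$, and $|\partial_tr_t|\le R^C$.

**Step 2: the remainder.** Let $\bar r_t$ be the convolution of $r_t$ with $N(0,\sigma^2)$, where $\sigma=BR^2/\sqrt n$. Replacing $r_t$ by $\bar r_t$ changes the last sum in (3) by at most $R^C\sigma\{N_{t-h'}(x)+1\}$.

Let $\varrho$ be either $\bar r_t$ or $\partial_t\bar r_t$. The vanishing moments give
$$|\hat\varrho(\xi)|\le R^C\min\{1,(2w|\xi|)^{m-1}\}e^{-\sigma^2\xi^2/2}.$$
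Thus $\int|\hat\varrho|\le n$, and the integral outside the band $1/(20w)\le|\xi|\le R/\sigma$ is negligible.

Write $S=Y+Y'$, where $Y'$ consists of $\lfloor\theta^2n\rfloor$ summands and $\theta=h'/(4BR)$. By Hoeffding's inequality, $\|Y'\|_\infty\le h'/4$ outside an event of negligible probability.

For $\xi,\xi'$ in the band, $v=(\xi X_{1i}+\xi'X_{1j})/\sqrt n$ is centered and satisfies $|v|\le2/R$, so $|Ee^{\mathrm iv}|\le e^{-Ev^2/4}$. If $i,j$ are not neighbors, it follows that
$$|E\exp\{\mathrm i(\xi Y_i'+\xi'Y_j')\}|\le\exp(-c\theta^2\kappa^2/w^2)\le e^{-R},$$
provided $w\le c\theta\kappa/R$. By Fourier inversion, $E\{\varrho(\pm S_i)\varrho(\pm S_j)\mid Y\}$ is negligible for such pairs.

For neighbors use $2|ab|\le a^2+b^2$, and note that $E\{\varrho(\pm S_i)^2\mid Y\}$ is negligible unless $|Y_i|>t-h'/2$. We obtain
$$E\Big[\Big\{\sum_{i,\pm}\varrho(\pm S_i)\Big\}^2\,\Big|\,Y\Big]\le C\|\varrho\|_\infty^2W_{t-h'/2}(Y)^2+\eta^4 .$$

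Apply $\sup_If^2\le2|I|^{-1}\int_If^2+2|I|\int_If'^2$ on a cell $I$ with left endpoint $t_0$. This gives
$$E\Big[\sup_{t\in I}\Big\{\sum_{i,\pm}\bar r_t(\pm S_i)\Big\}^2\,\Big|\,Y\Big]\le R^Cw^2\{W_{t_0-h'/2}(Y)^2+\eta^2\}.$$
There are at most $R^C/w$ cells. By Markov's inequality, with probability $1-C\varepsilon$, for all $t$,
$$\Big|\sum_{i,\pm}r_t(\pm S_i)\Big|\le R^C\sqrt{w/\varepsilon}\,\{W_{t-h'}(S)+\eta\}+R^C\sigma\{N_{t-h'}(S)+1\}. \tag{4}$$
The same proof gives (4) for $Z$.

**Step 3: the smooth terms.** Let $\Pi$ denote factors bounded by a power of $\Xi$. For $u\ge0$ and $0<a<1$, put
$$b_{u,a}(y)=\sum_\pm\log\{1+e^{R(\pm y-u)/a}\}.$$
This function is even and convex, and its first three derivatives are bounded by $C(R/a)^3b_{u,a}$. It is at least $\log2$ when $|y|\ge u$, and
$$b_{u,a}(y)\le(CR^2/a)1\{|y|>u-a\}+2e^{-R}\qquad(|y|\le R). \tag{5}$$

For an index $\iota=(u,j)$, write $f(y)=f_{u,j}(|y|)$ and $b=b_{u,h_2}$. The first four derivatives of $f$ are bounded by $\Pi b$. For $0<\delta_1\le1$, define the Euclidean vector
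$$V_\iota(x)=\Big(\sum_if'(x_i)a_i,\ \ \sum_ib(x_i)a_ia_i^\top,\ \ \delta_1\sum_ib(x_i)\Big).$$
Let $\tau\le1/(2R)$ be polynomially small. Define a random *summary* of $x$ with entries
$$\Psi_\iota(x)+\tau|V_\iota(x)|U,\qquad\log|V_\iota(x)|+\tau U,\qquad\log\sum_i\pi_ib_{u',h'}(x_i)+\tau U .$$
Here $\iota$ runs over all indices, $\pi\in\{1,\deg\}$, and $u'$ runs over the multiples of $h'$ in $[0,R]$. Each entry has its own independent standard normal $U$. There are at most $\Pi$ entries.

We claim that the summaries of $S$ and $Z$ are within $\Pi/(\delta_1\sqrt n)$ in total variation. We may assume $\delta_1\sqrt n\ge\Pi$. Let $\Lambda(x)$ be the probability that the summary of $x$ lies in a given Borel set.

Consider a path $x+vX$, $0\le v\le n^{-1/2}$, with $\|X\|_\infty\le BR$. Along it, the first three derivatives of $\Psi_\iota$ and $V_\iota$ are bounded by $\Pi|V_\iota|/\delta_1$. In particular $|V_\iota|$ changes by at most a constant factor. Evaluating at $v=0$, put
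$$A=1+\sum_\iota\frac{|\partial_v\Psi_\iota|+|\partial_vV_\iota|}{|V_\iota|}\le\frac\Pi{\delta_1}.$$
Along the path, $\Psi_\iota/|V_\iota(x)|$ and $\log|V_\iota|$ have first, second and third derivatives bounded by
$$\Pi A,\qquad\Pi(A^2+1/\delta_1),\qquad\Pi(A^3+A/\delta_1).$$
The remaining logarithms have derivatives bounded by $\Pi$. The density of the summary is normal, and its first three derivatives in these parameters have $L^1$ norm at most $\Pi$. Therefore $|\partial_v^3\Lambda|\le\Pi A^2/\delta_1$.

If $X$ is centered with covariance $\Sigma$, then $EA^2\le\Pi$. Indeed $E(\partial_v\Psi_\iota)^2=|\sum_if'(x_i)a_i|^2$, and
$$E|\partial_vV_\iota|^2=\sum_{i,j}\rho_{ij}\{f''(x_i)f''(x_j)\rho_{ij}+b'(x_i)b'(x_j)(\rho_{ij}^2+\delta_1^2)\}\le\Pi|V_\iota|^2 .$$

Now replace the summands of $S$ one at a time by normal ones. The first and second order Taylor terms agree in expectation, and each remainder has expectation at most $\Pi n^{-3/2}/\delta_1$. A normal summand with $\|X\|_\infty>BR$ contributes negligibly, since its remainder is at most $\Pi(1+\|X\|_\infty^2)$. This proves the claim.

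Take $\delta_1=\Pi/(\varepsilon\sqrt n)$ and couple $S$ and $Z$ so that their summaries agree with probability $1-\varepsilon$. When they agree and every $|U|\le R$, we have
$$|\Psi_\iota(S)-\Psi_\iota(Z)|\le4\tau R|V_\iota(Z)|,\qquad N_t^\pi(S)\le(CR^2/h')N^\pi_{t-2h'}(Z)+\eta^2 . \tag{6}$$
The second bound uses (5), and is trivial for $t<0$.

**Step 4: conclusion.** Let $\bar M=\|\sum_ib(Z_i)a_ia_i^\top\|_F$. This is an even convex function of $g$, since it is a coordinatewise nondecreasing seminorm of the nonnegative convex functions $b(Z_i)$. The vector $\sum_if'(Z_i)a_i$ is odd in $g$, and its Jacobian has Frobenius norm at most $\Pi\bar M$. The Brascamp–Lieb inequality on $\{\bar M\le v\}$ gives
$$E\Big[\Big|\sum_if'(Z_i)a_i\Big|^2;\ \bar M\le v\Big]\le\Pi v^2.$$
Apply Markov's inequality for every $\iota$ and every dyadic $v\in[\eta,\Pi d]$. Together with (5), this shows that with probability $1-C\varepsilon$,
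$$|V_{u,j}(Z)|\le\Pi\{M_{u-h_2}(Z)+\delta_1N_{u-h_2}(Z)+\eta\}$$
for all $u,j$. This last $\Pi$ does not depend on $\tau$, and $u-h_2\ge t+h_2$.

Combine this with (3), (4) and (6). Choose $w$ so that the coefficient of $W_{t-h_1}(Z)$ is at most $\tau_1$. This fixes $h_2$ without reference to $\tau_2$. Then choose $\tau$ so that the coefficient of $M_{t+h_2}(Z)$ is at most $\tau_2$. This gives (2). □

### 6.3 A floor for the normal vector

**Proposition 6.** *There are numbers $q_1,\ldots,q_d$ and a set $\mathcal G\subset[-R,R]^d$ with $\Pr(Z\in\mathcal G)\ge1-C\varepsilon$ such that*
$$\Pr\{T_k(Z)\le q_k\text{ for all }k\}\ge e^{-CR^2}. \tag{7}$$
*Put $s_k(z)=T_k(z)-q_k+1/n$. For all $z,z'\in\mathcal G$, all $k$, $u\ge0$ and $h\in[\eta,1]$, we have $s_k(z)\ge0$ and*
$$M_{u+h}(z)\le(\Xi/h)^C\{s_k(z)+G_{k,z}(u)\}, \tag{8}$$
$$h\{k-N_{z_{(k)}+h}(z)\}\le s_k(z)+s_k(z')\quad\text{if }z'_{(k)}\ge z_{(k)}+2h. \tag{9}$$

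*Proof.* For a continuous nondecreasing $\phi\ge0$ and $\beta>0$, put
$$\phi[x]=\sum_i\phi(|x_i|),\qquad c_\beta(\phi)=-\beta^{-1}\log Ee^{-\beta\phi[Z]} .$$
The function $e^{-\beta\phi[x]}$ is a mixture of indicators of centered boxes. Royen's inequality therefore gives
$$c_\beta(\phi+\phi')\le c_\beta(\phi)+c_\beta(\phi'). \tag{10}$$

Let $\phi_t(y)=(y-t)_+$. Let $\chi_u$ vanish at zero and have derivative $\min\{(y-u)_+/(2R),1\}$. Let $\beta$ range over the numbers $2^j\eta$ in $[\eta,1/\eta]$, of which there are at most $R$. Outside an event of negligible probability,
$$\phi[Z]\ge c_\beta(\phi)-R/\beta \tag{11}$$
for all these $\beta$ and all $\phi$ of the forms $\phi_t$, $\phi_t-\phi_u$ and $\phi_t-\chi_u$, with $0\le t\le u\le R+1$. To see this, apply Markov's inequality, with $R/2$ in place of $R$, on a grid of spacing $\eta/d$. Moving to the nearest grid point changes each side by at most $2\eta\le2/\beta$.

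**The floor.** Let $\gamma_t$ be the lower $\varepsilon/R$ quantile of $F_t(Z)$, and define
$$t_\beta=\min\big\{t\in[0,R]:\ (\beta/2)\{\gamma_t-c_{\beta/2}(\phi_t)\}\le20R\big\}.$$
The expression is continuous in $t$ and $\gamma_R=0$, so the minimum exists. Equality holds there if $t_\beta>0$. Also $t_\eta=0$. Let $\beta(t)$ be the largest $\beta$ with $t_\beta\le t$, and put
$$\ell(t)=c_{\beta(t)}(\phi_t)+R/\beta(t),\qquad q_k=\inf_{0\le t\le R}\{kt+\ell(t)\}.$$

**Proof of (7).** Fix $\beta$. Let $\nu$ have density proportional to $e^{-\beta F_{t_\beta}}$ with respect to the law of $Z$. For $t\ge t_\beta$, applying (10) to $\phi_t$ and $\phi_{t_\beta}-\phi_t$ gives $E_\nu e^{\beta F_t}\le e^{\beta c_\beta(\phi_t)}$. By Markov's inequality on a grid, the symmetric convex set
$$K_\beta=\{x:F_t(x)\le c_\beta(\phi_t)+R/\beta\text{ for all }t\in[t_\beta,R]\}$$
has $\nu(K_\beta)\ge1/2$. With $Y=(\beta/2)\{\gamma_{t_\beta}-F_{t_\beta}(Z)\}$, Cauchy–Schwarz gives
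$$\Pr(Z\in K_\beta)\ge(Ee^{2Y})^2/(4Ee^{4Y}).$$

We have $\Pr(Y\ge0)\ge\varepsilon/R\ge e^{-R}$. Since $Ee^Y\le e^{20R}$, we also have $\Pr(Y\ge28R)\le e^{-8R}$. By Ehrhard's inequality, $\Phi^{-1}\Pr(Y\ge y)$ is concave in $y$. It is at least $-\sqrt{2R}$ at $0$ and at most $-3\sqrt R$ at $28R$. Hence $\Pr(Y\ge y)\le e^{-y^2/(800R)}$ for $y\ge28R$, and $Ee^{4Y}\le e^{CR}$.

It follows that $\Pr(Z\in K_\beta)\ge e^{-CR}$. On the intersection of the $K_\beta$ we have $F_t\le\ell(t)$ for every $t$, and so $T_k\le q_k$ for every $k$. Royen's inequality gives (7).

**The set $\mathcal G$.** Require $\|z\|_\infty\le R$, the inequalities (11), and $F_{t_\beta}(z)\ge\gamma_{t_\beta}$ for all $\beta$. Require also that
$$\chi_u[z]\ge c_\beta(\chi_u)-R/\beta+(h/\Xi)^CM_{u+h}(z) \tag{12}$$
for all $\beta$, all dyadic $h\in[\eta/4,1]$, and all multiples $u$ of $h$ in $[0,R+1]$.

To justify (12), let $\gamma$ be the lower $\varepsilon_1$ quantile of $\chi_u[Z]$, where $\varepsilon_1=\varepsilon h/R^2$. Then $c_\beta(\chi_u)\le\gamma+R/\beta$ for all $\beta$. By Lemma 8, $\chi_u[Z]\ge\gamma+(h/\Xi)^CM_{u+h}(Z)$ with probability at least $1-2\varepsilon_1$. A union bound gives $\Pr(Z\in\mathcal G)\ge1-C\varepsilon$.

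**Proof of (8).** Fix $z\in\mathcal G$ and $t\in[0,R]$. Put $\beta=\beta(t)$ and $e(t)=F_t(z)-\ell(t)+1/n$. We first show
$$18R/\beta\le e(t)\le s_k(z)+G_{k,z}(t). \tag{13}$$
The second inequality follows from the definition of $q_k$. If $\beta$ is the largest allowed value, the first follows from (11), since $20R/\beta\le1/n$.

Otherwise $t'=t_{2\beta}>t$, so $F_{t'}(z)\ge\gamma_{t'}=c_\beta(\phi_{t'})+20R/\beta$. Add (11) for $\phi_t-\phi_{t'}$ and use (10). This gives $F_t(z)\ge c_\beta(\phi_t)+19R/\beta$, proving (13). Taking $t=z_{(k)}$ shows that $s_k(z)\ge0$.

For dyadic $h$, choose a multiple $u$ of $h$ in $[t,t+h)$. Add (12) to (11) for $\phi_t-\chi_u$ and use (10). We obtain
$$(h/\Xi)^CM_{t+2h}(z)\le e(t)+3R/\beta\le2e(t).$$
With (13), this proves (8) after rounding $h$. For $u>R$ the left side of (8) is zero.

**Proof of (9).** Put $t=z_{(k)}$, $t'=z'_{(k)}$ and $\beta=\beta(t)$. Use (10), and apply (11) to $\phi_t-\phi_{t'}$ at $z$ and to $\phi_{t'}$ at $z'$. Then
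$$q_k\le kt+\int_t^{t'}N_u(z)\,du+F_{t'}(z')+\frac{3R}\beta=T_k(z')-\int_t^{t'}\{k-N_u(z)\}\,du+\frac{3R}\beta .$$
The last integrand is nonnegative, and is at least $k-N_{t+h}(z)$ on $[t+h,t+2h]$. Finally, $3R/\beta\le s_k(z)$ by (13). □

### 6.4 Proof of Theorem 1 (Normal Approximation)

*Proof.* Put
$$h=\varepsilon/R^2,\qquad\lambda=\varepsilon/R,\qquad h_1=\Xi^{-C_2},\qquad\tau_1=h_1^2,$$
where $C_2$ is chosen in Step 3. Take $h_2$ from Proposition 5. Choose $\tau_2$ so that (8) gives $\tau_2M_{u+h_2}(z)\le h_1\{s_k(z)+G_{k,z}(u)\}$. Use the resulting coupling, which does not depend on the norm. Shrink $\mathcal G$ so that (1) holds on it.

Fix a symmetric norm and a level $y$, and let $K=\{x:\|x\|\le y\}$. We will show that, for some $\delta'=\Xi^C/\sqrt n$,
$$\Pr\big(Z\in K,\ \big|\|S\|-\|Z\|\big|>y-\|Z\|+\delta'\big)\le C\varepsilon . \tag{14}$$
We may assume that $\Pr(Z\in K)\ge\varepsilon$ and that $K\cap\mathcal G$ is nonempty.

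**Step 1: reference points.** For $\pi\in\{1,\deg\}$ and dyadic $v\in[1/4,\sum_i\pi_i]$, let $u_v$ be the supremum of those $u$ for which $N_u^\pi(z)\ge v$ for some $z\in K\cap\mathcal G$. Choose a *reference point* $z'\in K\cap\mathcal G$ with $N^\pi_{u_v-h}(z')\ge v$. There are at most $R$ reference points.

Every $z\in K\cap\mathcal G$ has $N^\pi_{u_v+h}(z)<v$. By Lemma 7, outside a set of probability $CR^2h=C\varepsilon$ it also has $N^\pi_{u_v-10h}(z)<2v$ for all $v$ and $\pi$.

For such $z$, suppose $N_u^\pi(z)\ge1$, and choose $v$ with $N_u^\pi(z)/4<v\le N_u^\pi(z)/2$. Then $u<u_v-10h$, so some reference point satisfies
$$N^\pi_{u+9h}(z')\ge N_u^\pi(z)/4 . \tag{15}$$
Put $\bar s_k(z)=s_k(z)+\sum_{z'}s_k(z')$, summing over the reference points.

**Step 2: room inside $K$.** For $s\in\mathbb R^d$, let
$$\mathcal N(s)=\sup_v\sum_k(v_{(k)}-v_{(k+1)})s_k,$$
where $v$ ranges over the dual unit ball and $v_{(d+1)}=0$. This function is sublinear and nondecreasing. By rearrangement and summation by parts, $\mathcal N\{T(x)\}=\|x\|$, where $T=(T_1,\ldots,T_d)$. In particular $\mathcal N(1,2,\ldots,d)=1$.

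Let $K_0=\{x\in K:T(x)\le q\}$. By (7) and Royen's inequality, $\Pr(Z\in K_0)\ge e^{-CR^2}$. Put $\lambda'=2\lambda/(1+\lambda)$ and $K^-=(1-\lambda')K+\lambda'K_0\subset K$. Ehrhard's inequality gives
$$\Pr(Z\in K\setminus K^-)\le C\lambda R=C\varepsilon .$$

If $z\in K^-$, then $(1+\lambda)T(z)\le(1-\lambda)T(x)+2\lambda q$ for some $x\in K$. Let $\bar T$ be the average of $T$ over the reference points. Then
$$T(z)+(\lambda/R)\bar s(z)\le(1-\lambda)T(x)+\lambda\bar T+2\lambda/n,$$
and consequently
$$\mathcal N\{T(z)+(\lambda/R)\bar s(z)\}\le y+1/n. \tag{16}$$

**Step 3: the coupling error fits in this room.** Suppose that $z=Z\in K\cap\mathcal G$ and that (2) and (15) hold. We show that for every $k$,
$$|T_k(S)-T_k(z)|\le(\lambda/R)\bar s_k(z)+\Xi^C\delta_0k. \tag{17}$$
In this step the exponents $C$ do not depend on $C_2$.

Put $t=z_{(k)}$, $G=G_{k,z}$ and $\tilde G(u)=ku+F_u(S)-T_k(z)$. The convex function $\tilde G$ has minimum $D=T_k(S)-T_k(z)$, attained at $S_{(k)}$. Omitting the argument $z$, (2) gives, for $u\ge0$,
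$$|\tilde G(u)-G(u)|\le h_1\{s_k+G(u)\}+\tau_1W_{u-h_1}+\delta_0(N_{u-h_1}+1). \tag{18}$$
Put $\mathcal E=\Xi^Ch_1\bar s_k+5\delta_0k$. Consider the two reference points given by (15) at $u=t-2h$, one for each weight.

*Case 1: both have $z'_{(k)}\le t+4h$.* The first gives $N_{t-2h}\le4k$. For the second, (1) and (8) give
$$W_{t-2h}\le2W_{t+7h}(z')\le4M_{t+6h}(z')\le\Xi^C\bar s_k .$$
By (18), $|\tilde G-G|\le h_1G+\mathcal E$ for $u\ge\max(0,t-h)$. Thus $\tilde G\ge-\mathcal E$ there, while $\tilde G(t)\le\mathcal E$. Convexity gives $\tilde G\ge-3R\mathcal E/h$ on $[0,t-h]$. Hence $|D|\le3R\mathcal E/h$.

*Case 2: one has $z'_{(k)}>t+4h$.* By (9), $a=k-N_{t+2h}$ is at most $\bar s_k/(2h)$. Also $G(u)\le a(u-t)$ on $[t,t+2h]$.

Put $v_u=(N_{u-2h_1}-k)_+$. Adding one coordinate increases $M$ by at most one. So (1) and (8) give
$$W_{u-h_1}\le2(M_{t+2h}+a+v_u)\le\Xi^C\bar s_k+2v_u,\qquad N_{u-h_1}\le k+v_u .$$
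We have $v_u=0$ for $u\ge t+2h_1$. Since $G'=k-N$, we always have $h_1v_u\le G(u-3h_1)$. As $2\tau_1+\delta_0\le h_1/4$, (18) becomes
$$|\tilde G(u)-G(u)|\le\tfrac12G(u)+\mathcal E+\tfrac14G(u-3h_1)1\{u<t+2h_1\}. \tag{19}$$
Taking $u=t+2h_1$ gives $D\le3h_1a+\mathcal E$. If $S_{(k)}\ge t+2h_1$, then (19) also gives $D\ge-\mathcal E$.

It remains to consider $S_{(k)}<t+2h_1$ with $D<0$. Put $u_j=S_{(k)}+3jh_1$ for $0\le j\le m=\lceil R\rceil$, and $\omega=3mh_1/h\le1/2$. By (19), $\tilde G(t+2h)\le3ha+\mathcal E$. Convexity then gives
$$\tilde G(u_j)\le D+\omega(3ha+\mathcal E-D)\le D/2+3\omega ha+\mathcal E .$$
With $b=D/2+3\omega ha+2\mathcal E$, (19) yields
$$G(u_j)\le2b+G(u_{j-1})/2\qquad(1\le j\le m).$$
If $b<0$, iteration gives $0\le G(u_m)\le2b+2^{-m}G(u_0)$. Since $G(u_0)\le2dR$, it follows that $b\ge-\delta_0$. In Case 2 we therefore have $|D|\le C(Rh_1a+\mathcal E)$.

In both cases $|D|\le\Xi^Ch_1\bar s_k+\Xi^C\delta_0k$. Taking $C_2$ large proves (17).

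**Step 4: conclusion.** By (17), both $T(S)$ and $2T(z)-T(S)$ are at most
$$T(z)+(\lambda/R)\bar s(z)+\Xi^C\delta_0(1,2,\ldots,d).$$
By (16) and sublinearity, $\|S\|\le y+\delta'$ and $2\|z\|\le\|S\|+y+\delta'$. This proves (14).

Taking $y=t$ in (14) bounds $\Pr(\|Z\|\le t,\ \|S\|>t+\delta')$ by $C\varepsilon$. For the other direction we may assume $t\ge0$. Apply (14) at the levels $y_j=t+4\delta'(3/2)^j$. If $y_{j-1}<\|Z\|\le y_j$, then outside the exceptional event
$$\|S\|\ge2y_{j-1}-y_j-\delta'>t .$$
At most $R$ levels are needed to pass $R$. Hence $\Pr(\|S\|\le t,\ \|Z\|>t+4\delta')\le CR\varepsilon$. □

**Two blocks.** Suppose each summand consists of two blocks in $\mathbb R^d$, each satisfying the conditions used above. In Step 3 of Proposition 5, concatenate the summaries of the two blocks. The derivative and moment bounds are unchanged, and all other steps concern one block at a time. Thus the two sums can be coupled with a jointly normal pair of the same covariance so that Theorem 1 holds for each block.

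### 6.5 Proofs of Theorems 2 and 3 (Required Sample Size)

*Proof of Theorem 2.* The upper bound follows directly from Theorem 1.

For the lower bound, note that $\|Z\|\le v$ forces at least half of the $|Z_i|$ to be at most $2v$. Markov's inequality gives
$$\Pr(\|Z\|\le v)\le4v. \tag{20}$$

Let $X_l=\sqrt{E_l}\,Z_l$, with independent standard exponential $E_l$ and $Z_l\sim N(0,\Sigma)$. The coordinates are Laplace with unit variance, so conditions 1 and 2 hold. Here $\|S\|$ has the law of $\bar E^{1/2}\|Z\|$, where the average $\bar E$ is independent of $Z$.

The density of $\bar E^{1/2}$ is at most $C\sqrt n$. By (20), $\|S\|$ therefore lies in any given interval of length $\varepsilon^2/\sqrt n$ with probability at most $C\varepsilon$. Hence $2\Delta_n\ge Q(\varepsilon^2/\sqrt n)-C\varepsilon$. □

*Proof of Theorem 3.* Theorem 2 and Lemma 9 give
$$\Delta_n\le2\varepsilon+\{B\log(3nd)/\varepsilon\}^C\sqrt{k/n}.$$
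Take $\varepsilon=B\log(3nd)(k/n)^{1/(2C+2)}$. If this is at least $1/2$, the claim is trivial. □

### 6.6 Proof of Theorem 4 (Type One Error Control)

*Proof.* Assume $\Delta\le1$. Let $H_j$ be the distribution function of $\|Z\|_{[j]}$, which is continuous by the polar decomposition of $g$.

Take a second, independent set of multipliers $e_l'$. The vectors $(e_lX_l,e_l'X_l)$ have covariance $\operatorname{diag}(\Sigma,\Sigma)$ and satisfy the weaker tail bound of Section 6.1. The two-block form of Theorem 1 and condition 3 give
$$|E\hat H_j(t)-H_j(t)|\le C\Delta,\qquad|E\hat H_j(t)^2-H_j(t)^2|\le C\Delta .$$
So $E\{\hat H_j(t)-H_j(t)\}^2\le C\Delta$. Applying this at $m$ equally spaced quantiles and using monotonicity gives
$$E\sup_t|\hat H_j-H_j|\le C\sqrt{m\Delta}+1/m .$$
Take $m=\lceil\Delta^{-1/3}\rceil$. Theorem 1 for $S$ then gives the first claim.

Put $\Gamma(x)=\min_j\{1-H_j(\|x\|_{[j]})\}$. As a minimum of $J$ uniform variables, $\Gamma(Z)$ has a $J$-Lipschitz distribution function $H$. Each event $\{\Gamma\ge v\}$ is an intersection of $J$ norm balls. The argument above therefore applies to $\Gamma$ with $J\Delta$ in place of $\Delta$.

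Also $E\sup_x|\hat\Gamma-\Gamma|\le CJ\Delta^{1/3}$. Consequently
$$E|\hat p-H\{\Gamma(\hat{\boldsymbol t})\}|\le CJ^2\Delta^{1/3},$$
while the distribution function of $H\{\Gamma(\hat{\boldsymbol t})\}$ is within $CJ\Delta$ of the uniform one. Markov's inequality finishes the proof. □

### 6.7 Short auxiliary lemmas

**Lemma 7.** *For $v,h>0$ and any $t$,*
$$\Pr\{N^\pi_{t+h}(Z)<v,\ N_t^\pi(Z)\ge2v\}\le Ch\sqrt{\log2d}.$$

*Proof.* Put each $i$ in a random set $I$ independently with probability $1-e^{-\pi_i/v}$. Then
$$Ee^{-N_t^\pi(Z)/v}=\Pr(|Z_i|\le t\text{ for all }i\in I).$$
Nazarov's inequality, applied given $I$, bounds $E(e^{-N^\pi_{t+h}/v}-e^{-N^\pi_t/v})$ by $Ch\sqrt{\log2d}$. The integrand is nonnegative, and is at least $e^{-1}-e^{-2}$ on the stated event. □

**Lemma 8.** *For $u\ge0$, $0<h\le1$, $e^{-R}\le\varepsilon_1\le1/2$ and any $\gamma$,*
$$\Pr\big\{|\chi_u[Z]-\gamma|<c\,h^2\varepsilon_1^3R^{-4}M_{u+h}(Z)\big\}\le\varepsilon_1 .$$

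*Proof.* Write $Z_i=Y_i+\theta\langle a_i,g'\rangle$, where $\theta=h/(2R)$ and $g'$ is standard normal and independent of $Y$. With probability at least $1-\varepsilon_1/2$, we have $\|Z-Y\|_\infty\le h/2$ and $\|Z\|_\infty\le R$.

On this event, $I=\{i:|Y_i|>u+h/2\}$ contains every $i$ with $|Z_i|>u+h$, and
$$\chi_u(|Z_i|)=\{\operatorname{sign}(Y_i)Z_i-u\}^2/(4R)\qquad(i\in I).$$
Condition on $Y$ and replace these terms of $\chi_u[Z]$ by the quadratics everywhere. The resulting function $\Theta(g')$ is the sum of a convex function and $\theta^2g'^\top Hg'/(4R)$, where $H=\sum_{i\in I}a_ia_i^\top$. On the event above, $\|H\|_F\ge M_{u+h}(Z)$. We may assume $H\ne0$.

Since $\sum_{j\le d}1/j\le R$, for some $m$ the $m$th largest eigenvalue of $H$ is at least $\|H\|_F/\sqrt{mR}$. Condition also on the components of $g'$ outside the top $m$ eigendirections. Then $\Theta$ is $\mu$-strongly convex on $\mathbb R^m$, with $\mu\sqrt m\ge h^2R^{-4}\|H\|_F/8$. It suffices to show, for $0<a<1$, that
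$$\Pr(|\Theta-\gamma|\le a^3\mu\sqrt m)\le Ca .$$

Use polar coordinates about the minimizer of $\Theta$. By a volume bound, the radius $\rho$ is at most $a\sqrt m$ with probability at most $Ca$.

Given the direction, the log density of $\rho$ has second derivative $-1-(m-1)/\rho^2$. From any $\rho\ge a\sqrt m$, it therefore falls by at most one over an interval of length $a/2$ on one side. So the density is at most $C/a$ on this range.

On the same range the radial derivative of $\Theta$ is at least $\mu a\sqrt m$. The event thus confines $\rho$ to an interval of length $2a^2$, which has probability at most $Ca$. □

**Lemma 9.** *If a symmetric norm depends only on $x_{(1)},\ldots,x_{(k)}$, then for $0<\varepsilon<1/2$,*
$$Q(\delta)\le\varepsilon+C\delta\sqrt k\,\log(2d/\varepsilon)/\varepsilon .$$

*Proof.* Let $y$ be the $\varepsilon$ quantile of $\|Z\|$, and put $h=c\varepsilon/\sqrt{\log2d}$. By (20), $y\ge2h$.

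Since $\|x\|\ge x_{(k)}$, we have $\Pr\{N_y(Z)<k\}\ge\varepsilon$. Lemma 7 gives $\Pr\{N_{y-h}(Z)<2k\}\ge\varepsilon/2$. So for some fixed set $I$ of fewer than $2k$ indices,
$$\Pr(|Z_i|\le y-h\text{ for all }i\notin I)\ge(\varepsilon/2)(d+1)^{-2k}.$$
By Royen's inequality, imposing the same bound on $I$ costs a factor no smaller than $(h/3)^{2k}$. Therefore
$$\Pr(\|Z\|\le y-h)\ge e^{-Ck\log(2d/\varepsilon)}.$$

By Ehrhard's inequality, $\Phi^{-1}\Pr(\|Z\|\le t)$ is concave in $t$. Its slope beyond $y$ is thus at most $C\sqrt{k\log(2d/\varepsilon)}/h$. The probability below $y$ is $\varepsilon$, and the claim follows. □
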